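\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The complexity of finite termination in weakly sharp equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak sharpness of the solution set allows an equilibrium problem to be solved exactly in finitely many steps. We determine how many steps are needed. Let $\kappa=LD/\alpha$, where $L$ is the Lipschitz constant of the underlying monotone mapping, $D$ bounds the initial distance to the solution set, and $\alpha$ is the modulus of sharpness. Over general convex sets, an exact solution costs $\Theta(\kappa)$ first-order evaluations, and $\Theta(\kappa^{1/2})$ in convex programming. Over boxes and products of simplices these familiar exponents are not optimal. There the cost is $\Theta(\kappa^{2/3})$ for variational inequality, saddle point and Nash equilibrium problems, and $\Theta(\kappa^{2/5})$ in convex programming. In general the two costs are of order $\min\{\kappa,(b\kappa^2)^{1/3}\}$ and $\min\{\kappa^{1/2},(b\kappa^2)^{1/5}\}$, where $b$ measures the sparsity of the feasible directions leaving the solution set. All constants are absolute and there are no logarithmic factors. The upper bounds are deterministic, and the lower bounds hold for all randomized methods. If monotonicity and weak sharpness are replaced by augmented weak sharpness of a unique solution, the cost returns to $\Theta(\kappa)$, even on a cube. The main tool is a center-of-gravity rule for the Laplace distribution. It also removes the logarithmic factors from the recently obtained rates for smooth convex minimization and monotone variational inequalities over $\ell_1$-balls.

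\medskip\noindent\textbf{Keywords} Equilibrium problems $\cdot$ Weak sharpness $\cdot$ Augmented weak sharpness $\cdot$ Finite termination $\cdot$ Oracle complexity $\cdot$ Cutting planes
\end{abstract}

\section{Introduction}

We consider the equilibrium problem $EP(\phi,S)$:
\[
\text{Find}\quad \bar x\in S\quad\text{such that}\quad \phi(\bar x,y)\ge0,\quad\forall y\in S .
\]
Here $S\subseteq\R^n$ is closed and convex, $\phi(x,x)=0$, and $\phi(x,\cdot)$ is convex and differentiable. With $F(x)=\nabla_y\phi(x,x)$, the solution set is
\[
\bar S=\{z\in S\mid \ip{F(z)}{y-z}\ge0,\ \forall y\in S\},
\]
and we assume that it is nonempty. Convex programs, variational inequalities, saddle point problems and Nash games all have this form \cite{BO}.

A long line of work asks when an iterative method reaches $\bar S$ exactly. Rockafellar \cite{Ro} and Ferris \cite{Fe} treated the proximal point method. Burke and Mor\'e \cite{BM}, Burke and Ferris \cite{BF}, and Marcotte and Zhu \cite{MZ} gave criteria that do not depend on the method, under non-degeneracy or weak sharpness. Wang, Zhao, Song and Hu \cite{WZSH} brought these criteria together in $EP(\phi,S)$ through the notion of augmented weak sharpness. They applied it to saddle point problems and to Nash games on products of intervals.

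Such criteria say that a sequence terminates, but not when. Suppose that $F$ is monotone and $L$-Lipschitz, that $\bar S$ is weakly sharp with modulus $\alpha$, and that the starting point is within distance $D$ of $\bar S$. Put
\[
\kappa=LD/\alpha .
\]
Al-Homidan, Ansari and Nguyen \cite[Theorem 4.6]{AAN} showed that $D^2/(a\alpha)^2+1$ exact proximal steps with parameter at least $a$ suffice. This is of order $\kappa^2$ when $a$ is of order $1/L$. Related estimates for equilibrium problems and games are in \cite{NAQ,SV}. The standard restart technique (see \cite{RA}), applied to the extragradient method \cite{Ko,Ne} and to the accelerated gradient method \cite{Nes}, gives $O(\kappa)$ evaluations of $F$, and $O(\kappa^{1/2})$ in convex programming. We regard these two bounds as folklore. The classical lower bounds \cite{Nes,OX} do not show that they are optimal, because they concern approximate solutions of problems that need not be weakly sharp. For a continuous mapping, weak sharpness is a strong restriction: it forces $\bar S$ to be a face of the known set $S$.

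In this paper we find the least number of evaluations after which a method can output an exact solution. Up to absolute constants, in the worst case over all dimensions, it is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Feasible set & Monotone problems & Convex programs\\
\hline
boxes, products of simplices & $\kappa^{2/3}$ & $\kappa^{2/5}$\\
$b$-sparse at $\bar S$ (Definition \ref{def:sparse}) & $\min\{\kappa,(b\kappa^2)^{1/3}\}$ & $\min\{\kappa^{1/2},(b\kappa^2)^{1/5}\}$\\
arbitrary closed convex sets & $\kappa$ & $\kappa^{1/2}$\\
\hline
\end{tabular}
\end{center}
The second row is our main result, Theorem \ref{thm:main}, and the other two are its extreme cases. In particular, a monotone game with any number of players, strategy sets of bounded dimension and a weakly sharp solution set can be solved exactly with $O(\kappa^{2/3})$ evaluations. All of $L$, $D$ and $\alpha$ are measured in the Euclidean norm. The gain occurs because, on such sets, Euclidean sharpness implies sharpness in the $\ell_1$-norm. We also show that the gain is lost under augmented weak sharpness (Theorem \ref{thm:aug}).

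The closest work in technique is that of Loginov et al.\ \cite{LG}. Using Steiner points, they obtained the errors $LR^2/N^3$ for smooth convex minimization and $LR^2/N^2$ for monotone problems after $N$ evaluations over an $\ell_1$-ball of radius $R$, up to logarithmic factors in $N$ and $n$. The non-smooth analogue was obtained there and by Bullins et al.\ \cite{BG}. Whether the logarithmic factors are necessary is left open in \cite{LG}, except for quadratic functions. We need bounds that are independent of $n$, and we obtain them by replacing the Steiner point with the barycenter of a truncated Laplace distribution. This answers that question for both classes (Corollary \ref{cor:l1}).

Section 2 fixes the notation and the model of computation. Section 3 introduces sparsity and derives the error bounds. Section 4 contains the cutting rule and the two approximate methods built on it. Section 5 constructs the hard examples. Section 6 proves the main theorem and its consequences, and Section 7 concludes.

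\section{Preliminary}

We write $\|\cdot\|=\|\cdot\|_2$ and $B_p(c,R)=\{x\mid\|x-c\|_p\le R\}$, and $B$ is the Euclidean unit ball. For a closed convex set $X$, the projection, the tangent cone and the normal cone are $P_X$, $T_X$ and $N_X$. The polar of a cone $K$ is $K^\circ$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Except in Example \ref{ex:aug} and in the discussion of Theorem \ref{thm:aug}, $F$ is monotone and $L$-Lipschitz on $S$. Then $\bar S$ is closed and convex. We put
\[
Px=P_{\bar S}(x),\qquad \rho_p(x)=\|x-Px\|_p\quad(p=1,2),\qquad C(z)=T_S(z)\cap N_{\bar S}(z).
\]

\begin{definition}[{\cite[Definition 3.2]{WZSH}}]
The set $\bar S$ is \emph{weakly sharp} with modulus $\alpha>0$ if $\alpha B\subset F(z)+C(z)^\circ$ for all $z\in\bar S$. Equivalently,
\begin{equation}\label{ws}
\ip{F(z)}{d}\ge\alpha\|d\|,\qquad\forall z\in\bar S,\ d\in C(z).
\end{equation}
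\end{definition}

When $\bar S=\{z\}$, weak sharpness is the strong non-degeneracy condition $-F(z)\in\operatorname{int}N_S(z)$.

\begin{example}
We use four special cases of $EP(\phi,S)$.
\begin{itemize}
\item[$(MP)$] Minimize a convex function $f$ over $S$. Here $F=\nabla f$, and $f^*$ denotes the minimum.
\item[$(VIP)$] The variational inequality, with $\phi(x,y)=\ip{F(x)}{y-x}$.
\item[$(SPP)$] Find a saddle point of a convex--concave function $\varphi$ on $S_1\times S_2$. Here $F=(\nabla_1\varphi,-\nabla_2\varphi)$.
\item[$(NEP)$] Find a Nash equilibrium on $\prod_iS_i$, where player $i$ has a cost $f_i$ convex in $x_i$. Here $F=(\nabla_if_i)_i$.
\end{itemize}
\end{example}

A \emph{method} is given $S$, a point $x^0\in S$ and the numerical parameters of the problem. It chooses points $x\in S$ one after another. At each of them an oracle returns $F(x)$, and also $f(x)$ in $(MP)$. The method \emph{solves} the problem if it outputs a point of $\bar S$. Only oracle calls are counted.

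We use two classical inequalities.
\begin{itemize}
\item[(G)] For a log-concave probability density, every closed half-space that contains the barycenter has measure at least $1/e$ (Gr\"unbaum's inequality; see \cite[Lemma 5.12]{LV}).
\item[(S)] If $(X_1,\dots,X_N)$ is a centered Gaussian vector and $\gamma>0$, then $\mathbb P(\max_k|X_k|\le\gamma)\ge\prod_k\mathbb P(|X_k|\le\gamma)$ (\v Sid\'ak \cite{Si}).
\end{itemize}

\section{Sparse weak sharpness in the equilibrium problem}

The following notion governs the cost of finite termination.

\begin{definition}\label{def:sparse}
Let $b\ge1$. We call $S$ \emph{$b$-sparse at $\bar S$} if, for every $z\in\bar S$, the closed convex cone $C(z)$ is generated by those of its elements $d$ that satisfy $\|d\|_1\le\sqrt b\,\|d\|$.
\end{definition}

Every vector with at most $b$ nonzero entries satisfies this inequality. Under weak sharpness, sparsity can often be read off from $S$ alone.

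\begin{proposition}\label{prop:sparse}
Suppose that $\bar S$ is weakly sharp. Then $\bar S$ is a face of $S$, and the following hold.

(i) If $S=\prod_iS_i$ with $S_i\subseteq\R^{n_i}$ and $n_i\le b$, then $S$ is $b$-sparse at $\bar S$. In particular, a box is $1$-sparse.

(ii) A product of standard simplices of any dimensions is $4$-sparse at $\bar S$.

(iii) If $\bar S$ is a single point and $S$ is a polytope whose edge directions have at most $b$ nonzero entries, then $S$ is $b$-sparse at $\bar S$.
\end{proposition}

\begin{proof}
Let $z\in\bar S$ and $y\in S$ satisfy $\ip{F(z)}{y-z}=0$. Then $\ip{F(z)}{y-Py}\le0$. Since $y-Py\in C(Py)$ and $\|Py-z\|\le\|y-z\|$, \eqref{ws} gives
\[
\alpha\|y-Py\|\le\ip{F(Py)-F(z)}{y-Py}\le L\|y-z\|\,\|y-Py\|.
\]
So $y\in\bar S$ if $\|y-z\|<\alpha/L$. Now let $I\subset S$ be an open segment. If $z\in I\cap\bar S$, then $\ip{F(z)}{y-z}=0$ for all $y\in I$. Hence $I\cap\bar S$ is open and closed in $I$, and $\bar S$ is a face.

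A face of a product is a product of faces. Thus in (i) and (ii), $C(z)$ is the product of the corresponding cones of the factors. This proves (i), and it reduces (ii) to a single simplex.

Let that face be spanned by $e_j$, $j\in A$, and let $z$ have support $A'\subseteq A$. Take $0\ne d\in C(z)$ and put $\mu=\ip dz$. Normality gives $d_j\le\mu$ on $A$, with equality on $A'$. Tangency gives $\sum_jd_j=0$ and $d_j\ge0$ off $A'$. Hence $\mu<0$ and $A'=A$. Therefore
\[
d=\sum_{j\notin A}d_j\Big(e_j-\frac1{|A|}\sum_{i\in A}e_i\Big).
\]
The vectors in parentheses belong to $C(z)$. They have $\ell_1$-norm $2$ and Euclidean norm at least $1$. This proves (ii).

In (iii), the solution $z$ is a vertex, and $C(z)=T_S(z)$ is generated by edge directions.
\end{proof}

In the rest of this section $\bar S$ is weakly sharp with modulus $\alpha$. Put
\[
\alpha_2=\alpha,\qquad\alpha_1=\alpha/\sqrt b .
\]
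Statements involving $\alpha_1$ assume that $S$ is $b$-sparse at $\bar S$.

\begin{lemma}\label{lem:eb}
Let $p\in\{1,2\}$ and $y\in S$. Then
\begin{equation}\label{eb}
\ip{F(y)}{y-Py}\ge\ip{F(Py)}{y-Py}\ge\alpha_p\rho_p(y).
\end{equation}
Moreover, for $z_0\in\bar S$, $t\in[0,1]$ and $z_t=(1-t)z_0+tPy$,
\begin{equation}\label{eb2}
\ip{F(z_t)}{y-z_t}\ge t\,\alpha_p\rho_p(y).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eb} is monotonicity. For $p=2$ the second is \eqref{ws}. For $p=1$, the closed convex cone $\{d\mid\ip{F(Py)}{d}\ge\alpha_1\|d\|_1\}$ contains the generators of $C(Py)$ in Definition \ref{def:sparse}. Hence it contains $y-Py$.

For \eqref{eb2}, let $x=z_t+s(y-z_t)$ with $0<s\le1$. By monotonicity, $\ip{F(x)}{x-z_0}\ge0$ and
\[
\ip{F(x)}{x-Py}\ge\ip{F(Py)}{x-Py}\ge s\ip{F(Py)}{y-Py}\ge s\alpha_p\rho_p(y).
\]
Adding these with weights $1-t$ and $t$ gives $s\ip{F(x)}{y-z_t}\ge st\alpha_p\rho_p(y)$. Divide by $s$ and let $s\to0$.
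\end{proof}

The next lemma is a quantitative form of the usual finite termination argument; compare \cite[Theorem 5.1]{WZSH} and \cite{AAN}.

\begin{lemma}\label{lem:last}
If $x\in S$ and $\rho_2(x)<\alpha/(6L)$, then $y=P_S(x-F(x)/L)$ belongs to $\bar S$.
\end{lemma}

\begin{proof}
Since $Px=P_S(Px-F(Px)/L)$, we have $\|y-Px\|\le2\rho_2(x)$. So $\|x-y\|\le3\rho_2(x)$. By \eqref{eb} and the projection inequality,
\[
\alpha\rho_2(y)\le\ip{F(y)}{y-Py}\le\ip{F(y)-F(x)+L(x-y)}{y-Py}\le6L\rho_2(x)\rho_2(y).
\]
Hence $\rho_2(y)=0$.
\end{proof}

\section{A dimension-free cutting rule}

This section does not use weak sharpness.

\begin{definition}
Let $K\subset\R^n$ and $\gamma>0$. A \emph{cutting rule of length $N$} for $(K,\gamma)$ chooses each center $x_k\in\R^n$ as a function of unit vectors $u_1,\dots,u_{k-1}$. It is required that, for every choice of unit vectors $u_1,\dots,u_N$, no $z\in K$ satisfies
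\begin{equation}\label{cut}
\ip{u_k}{x_k-z}\ge\gamma
\end{equation}
for all $k=1,\dots,N$.
\end{definition}

\begin{lemma}\label{lem:cut}
For $p\in\{1,2\}$ and in every dimension, $(B_p(c,R),\gamma)$ has a cutting rule of length $\lfloor20(R/\gamma)^p\rfloor+1$.
\end{lemma}

\begin{proof}
We describe the rule, suppose that $z\in B_p(c,R)$ satisfies \eqref{cut} for all $k\le N$, and show that $N\le20(R/\gamma)^p$.

For $p=2$, take $x_1=c$ and $x_{k+1}=x_k-\gamma u_k$. Then $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma^2$, so $N\le R^2/\gamma^2$.

For $p=1$, let $s=\gamma/4$, and let $\mu$ be the probability measure with the log-concave density
\[
(2s)^{-n}\exp(-\|x-c\|_1/s).
\]
Put $H_0=\R^n$. Let $x_k$ be the barycenter of $\mu$ restricted to $H_{k-1}$, and let
\[
H_k=H_{k-1}\cap\{x\mid\ip{u_k}{x-x_k}\le0\}.
\]
Applying (G) to both sides of each cut gives $0<\mu(H_k)\le(1-1/e)^k\le e^{-0.45k}$.

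Let $Q=\{v\mid |\ip{u_k}{v}|\le\gamma,\ k=1,\dots,N\}$. By \eqref{cut}, $z+Q\subset H_N$. Let $\xi$ have independent coordinates with density $\frac12e^{-|t|}$. The triangle inequality in the exponent gives
\begin{equation}\label{shift}
\mu(H_N)\ge\mu(z+Q)\ge e^{-R/s}\,\mathbb P(s\xi\in Q).
\end{equation}

We estimate the last probability. A standard normal variable $g$ satisfies $\mathbb P(|g|\le t)\ge e^{-2/t^2}$ for all $t>0$. Indeed, for $t^2\ge2$ the probability is at least $1-t^{-2}\ge e^{-2/t^2}$. For $t^2\le2$ it is at least $\sqrt{2/\pi}\,t/e\ge t^2/(2e)\ge e^{-2/t^2}$. With (S), every centered Gaussian vector therefore satisfies
\begin{equation}\label{sidak}
\mathbb P\big(\max_k|X_k|\le\gamma\big)\ge\exp\Big(-\frac2{\gamma^2}\sum_k\mathbb EX_k^2\Big).
\end{equation}
We may write $\xi_i=\sqrt{2Y_i}\,g_i$, where the $Y_i$ are standard exponential, the $g_i$ are standard normal, and all are independent. Both sides have characteristic function $1/(1+t^2)$. Apply \eqref{sidak} conditionally on the $Y_i$, and then Jensen's inequality:
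\[
\mathbb P(s\xi\in Q)\ge\mathbb E\exp\Big(-\frac{4s^2}{\gamma^2}\sum_{k=1}^N\sum_{i=1}^nY_iu_{k,i}^2\Big)\ge e^{-N/4}.
\]
Thus $e^{-4R/\gamma-N/4}\le e^{-0.45N}$, which is $N\le20R/\gamma$.
\end{proof}

\begin{remark}
Cutting through a center of gravity goes back to Levin \cite{Le}. Transferring Gaussian correlation inequalities to Gaussian mixtures is a known device \cite{ENT}. The point of the proof is to follow the whole set $z+Q$ rather than a small ball around $z$, whose measure would depend on $n$.
\end{remark}

\subsection{The monotone case}

The next reduction combines an extragradient cut with an accuracy certificate in the sense of \cite{NOR}. It is essentially the reduction in \cite{LG}, adapted to centers that may be infeasible.

\begin{proposition}\label{prop:vi}
Let $p\in\{1,2\}$ and $\varepsilon>0$, and let $X\subseteq S\cap B_p(c,R)$ be nonempty, closed and convex. With $O(1+(LR^2/\varepsilon)^{p/2})$ calls one can find $y\in X$ such that $\ip{F(z)}{y-z}\le\varepsilon$ for all $z\in X$.
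\end{proposition}

\begin{proof}
Run the rule of Lemma \ref{lem:cut} with $\gamma=\frac23\sqrt{\varepsilon/L}$. At the center $x_k$, compute
\[
\hat x_k=P_X(x_k),\qquad y_k=P_X\Big(x_k-\frac{F(\hat x_k)}{2L}\Big),\qquad w_k=F(y_k)-F(\hat x_k)+2L(x_k-y_k).
\]
The projection inequality and monotonicity give
\begin{equation}\label{cert}
\ip{w_k}{y_k-z}\ge\ip{F(y_k)}{y_k-z}\ge\ip{F(z)}{y_k-z},\qquad\forall z\in X.
\end{equation}
If $w_k=0$, return $y_k$. Otherwise pass $u_k=w_k/\|w_k\|$ to the rule.

Let $d_k=\|x_k-y_k\|$. Since $\|\hat x_k-y_k\|\le d_k$, we have $\|w_k\|\le3Ld_k$ and $\ip{w_k}{x_k-y_k}\ge Ld_k^2$. Hence $\ip{w_k}{y_k-z}\ge\varepsilon$ implies
\[
\ip{u_k}{x_k-z}\ge\frac{Ld_k^2+\varepsilon}{3Ld_k}\ge\gamma .
\]
When the rule ends, it follows that $\max_{z\in X}\min_k\ip{w_k}{y_k-z}\le\varepsilon$. By the minimax theorem there are convex weights $\lambda_k$ with $\sum_k\lambda_k\ip{w_k}{y_k-z}\le\varepsilon$ for all $z\in X$. They can be found without further calls. By \eqref{cert}, $y=\sum_k\lambda_ky_k$ has the required property.
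\end{proof}

\subsection{The convex programming case}

Here each step either decreases $f$ or yields a cut, in the spirit of accelerated level methods \cite{La,LG}.

\begin{proposition}\label{prop:mp}
In $(MP)$, let $p\in\{1,2\}$, $\varepsilon>0$ and $c\in S$, and suppose that $B_p(c,R)$ contains a minimizer $z$. With $O(1+(LR^2/\varepsilon)^{p/(p+2)})$ calls one can find $y\in S$ with $f(y)-f^*\le\varepsilon$.
\end{proposition}

\begin{proof}
For $v\in S$ put $v^+=P_S(v-\nabla f(v)/L)$ and $g=L(v-v^+)$. The descent lemma, convexity and the projection inequality give the standard estimate \cite{Nes}
\begin{equation}\label{gm}
f(x)\ge f(v^+)+\ip{g}{x-v}+\frac{\|g\|^2}{2L},\qquad\forall x\in S.
\end{equation}
In particular, $f(c^+)-f^*\le\frac L2\|c-z\|^2\le LR^2/2$.

Suppose that we have $y\in S$ with $f(y)-f^*\le2\Delta$, where $A:=LR^2/\Delta\ge4$. We describe a stage that achieves $f(y)-f^*\le\Delta$. Put
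\[
\tau=A^{-p/(p+2)},\qquad\gamma=\tfrac12\sqrt{\Delta/(L\tau)} .
\]
Start the rule for $(B_p(c,R),\gamma)$, and repeat the following until it ends. Here $x$ is its current center and $\hat x=P_S(x)$.
\begin{itemize}
\item[(a)] If $\|x-\hat x\|\ge\gamma$, pass $u=(x-\hat x)/\|x-\hat x\|$ to the rule.
\item[(b)] Otherwise let $v=(1-\tau)y+\tau\hat x$. If $f(v^+)\le f(y)-\tau\Delta/2$, replace $y$ by $v^+$ and keep the center.
\item[(c)] In the remaining case, pass $u=g/\|g\|$ to the rule. If $g=0$, then $v$ is a minimizer and we return it instead.
\end{itemize}
In case (a), $\ip{u}{x-z}\ge\|x-\hat x\|\ge\gamma$. In case (c), apply \eqref{gm} at $(1-\tau)y+\tau z$ and use convexity:
\[
\tau\ip{g}{\hat x-z}\ge f(v^+)-f(y)+\tau(f(y)-f^*)+\frac{\|g\|^2}{2L}.
\]
If $f(y)-f^*>\Delta$ at that time, then
\[
\ip g{\hat x-z}\ge\frac\Delta2+\frac{\|g\|^2}{2L\tau}\ge2\gamma\|g\|,
\]
and so $\ip u{x-z}\ge\gamma$. Since $z$ cannot satisfy all the cuts, $f(y)-f^*\le\Delta$ at some time. This remains true afterwards, because $f(y)$ never increases.

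The point $y$ is replaced at most $4/\tau$ times. The rule has length at most $20(4A\tau)^{p/2}+1$. So the stage costs $O(A^{p/(p+2)})$ calls. Start from $y=c^+$ and run the stages with $\Delta=LR^2/4,LR^2/8,\dots$ until $\Delta\le\varepsilon$. The costs form a geometric series with the stated sum.
\end{proof}

\begin{corollary}\label{cor:l1}
Let $S$ be contained in an $\ell_1$-ball of radius $R$. In every dimension, $N$ calls suffice to find $y\in S$ with $\max_{z\in S}\ip{F(z)}{y-z}=O(LR^2/N^2)$. In $(MP)$ they suffice to find $y\in S$ with $f(y)-f^*=O(LR^2/N^3)$. Here $N$ is any integer larger than an absolute constant.
\end{corollary}

\begin{proof}
Take $p=1$ in Propositions \ref{prop:vi} and \ref{prop:mp}. In the latter, use any $c\in S$ and the radius $2R$.
\end{proof}

\begin{remark}
On the $\ell_1$-ball, with $n$ at least a constant multiple of $N$, these rates match the lower bounds of \cite{GN} and \cite[Theorem 1]{LG} for minimization. They also match the deterministic lower bound of \cite[Proposition G.7]{LG} for monotone mappings.
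\end{remark}

\section{Some hard examples}

We start from quadratic and bilinear chains like those in \cite{Nes,OX}. Their coefficients vary slowly, so that the solution becomes a sharp vertex. The usual way to hide a chain from a randomized method is a random rotation \cite{CDHS}, but a rotation does not preserve the vertices of $S$. We hide the chain in a random codeword instead.

\begin{example}\label{ex:hard}
Fix an integer $r\ge1$ and an even integer $m\ge2$, and put $M=2rm$. A number $\varepsilon\in(0,1)$ will be chosen in terms of $M$, and then a prime $q>2r$.

\emph{The feasible set.} Split $\{1,\dots,M\}$ into its $m$ residue classes modulo $m$, each of size $2r$. Let $\Omega\subseteq\mathbb F_q^M$ consist of the words whose restriction to each class is $(h(1),\dots,h(2r))$ for some polynomial $h$ of degree at most $r$. This is a product of Reed--Solomon codes. Two different restrictions to a class differ in at least $r$ places. If $\omega$ is uniform on $\Omega$, the classes are independent, and any $r+1$ symbols of a class are independent and uniform. The first $M/2$ positions contain $r$ positions of each class. Therefore
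\begin{equation}\label{unif}
\omega_i\text{ is uniform on }\mathbb F_q\text{ given }\omega_1,\dots,\omega_{k-1},\quad\text{whenever }k\le M/2+1\text{ and }i\ge k.
\end{equation}
Write points of $\R^{Mq}$ as arrays $x=(x_{ij})$ with rows $i=1,\dots,M$ and columns $j\in\mathbb F_q$. Let $z^\omega$ have entry $1$ at each $(i,\omega_i)$ and $0$ elsewhere. Put
\[
S=\operatorname{conv}\{z^\omega\mid\omega\in\Omega\},\qquad x^0=\one/q .
\]
The point $x^0$ is the average of the $z^\omega$, and $\|x^0-z^\omega\|\le\sqrt M$. Since $m$ is even, $S$ is the product of a polytope in the odd rows and a polytope in the even rows. If $r=1$, then $\Omega=\mathbb F_q^M$ and $S$ is a product of simplices. In that case we also allow the choice $S=[0,1]^{Mq}$.

\emph{The function.} Let $w_i=(M+1-i)/M$ for $i=1,\dots,M+1$. We define quadratic forms $Q_i$, a number $\beta$ and a diagonal sign matrix $J$ in two versions:
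\[
\begin{array}{llll}
(SPP):& Q_i(s,t)=(-1)^iw_ist,&\beta=1/M,&(Jx)_{ij}=(-1)^{i+1}x_{ij};\\[3pt]
(MP):& Q_i(s,t)=\frac12\big(t-(1+\frac{w_i}{2M})s\big)^2,&\beta=1/(4M^2),&J=I.
\end{array}
\]
Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\tilde Q_i(v)=\chi(-\varepsilon\log\|v\|)Q_i(v)$, which vanishes for $\|v\|\le e^{-2/\varepsilon}$. Given $\omega$, write $\xi_0=1$ and $\xi_i=x_{i,\omega_i}$, and set
\[
G_k(x)=\chi(\varepsilon\log\|x\|)\sum_{i=1}^k\tilde Q_i(\xi_{i-1},\xi_i),\qquad
\Phi_k(x)=G_k(x)+\frac\beta8\ip{J(x+\one)}{x+\one}.
\]
The cutoffs are extended to the origin by continuity. The function $\Phi_k$ is $C^\infty$ and depends on $\omega$ only through $\omega_1,\dots,\omega_k$. The problem indexed by $\omega$ has the objective or saddle function $\Phi=\Phi_M$, and
\[
F=J\nabla\Phi=J\nabla G_M+\frac\beta4(x+\one).
\]
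\end{example}

\begin{proposition}\label{prop:hard}
In both versions of Example \ref{ex:hard}, $\varepsilon$ and $q$ can be chosen so that the following hold.

(i) For every $\omega$, $F$ is strongly monotone and $9$-Lipschitz on $\R^{Mq}$. So $\Phi$ is convex in the $(MP)$ version. In the $(SPP)$ version it is convex in the odd rows and concave in the even rows.

(ii) The solution set is $\{z^\omega\}$. It is weakly sharp with modulus $\beta\sqrt r/4$, and $S$ is $4r$-sparse at it.

(iii) If $\omega$ is uniform on $\Omega$, a randomized method with at most $M/2$ calls outputs $z^\omega$ with probability at most $1/4$. This holds even if the oracle returns all derivatives of $\Phi$ at arbitrary points of $\R^{Mq}$.
\end{proposition}

\begin{proof}
(i) In any dimension, $\zeta(v)=\chi(\pm\varepsilon\log\|v\|)$ satisfies $\|\nabla\zeta\|=O(\varepsilon/\|v\|)$ and $\|\nabla^2\zeta\|=O(\varepsilon/\|v\|^2)$, in operator norm. Hence
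\[
\nabla^2(\zeta g)=\zeta\nabla^2g+O(\varepsilon)
\]
whenever $|g|=O(\|v\|^2)$ and $\|\nabla g\|=O(\|v\|)$ on the set where $\zeta$ is not locally constant. This applies to each $Q_i$. It also applies to the outer cutoff, which varies only where $\|x\|\ge1$, because each coordinate occurs in at most two terms of the sum. For the same reason, the errors of the $M$ terms add up to $O(\varepsilon)$. Thus
\[
\nabla^2G_M(x)=\sum_{i=1}^M\lambda_i(x)A_i+O(\varepsilon),\qquad0\le\lambda_i(x)\le1,
\]
where $A_i$ is the Hessian of $x\mapsto Q_i(\xi_{i-1},\xi_i)$. The constant does not depend on $q$. Fix $\varepsilon$ so small that the error has norm at most $\beta/8$ and $\sqrt M<e^{1/\varepsilon}$.

Each $JA_i$ is positive semidefinite or skew-symmetric. So $\ip{F'(x)v}{v}\ge\frac\beta8\|v\|^2$. Also $\|A_i\|\le4$, and the $A_i$ with indices of equal parity act on disjoint sets of coordinates. So $\|F'(x)\|\le8+3\beta/8\le9$.

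(ii) Near $z=z^\omega$ all cutoffs equal $1$. Since $w_{M+1}=0$, the entry $(i,\omega_i)$ of $J\nabla G_M(z)$ is, for every $i\le M$,
\[
w_{i+1}-w_i=-\beta\quad\text{in }(SPP),\qquad
\frac{w_{i+1}-w_i}{2M}+\frac{w_{i+1}^2}{4M^2}\le-\beta\quad\text{in }(MP).
\]
So $F(z)$ has entries at most $-\beta/2$ where $z_{ij}=1$, and entries $\beta/4$ where $z_{ij}=0$. Therefore
\begin{equation}\label{l1sharp}
\ip{F(z)}{x-z}\ge\frac\beta4\|x-z\|_1,\qquad\forall x\in[0,1]^{Mq}.
\end{equation}
Thus $z$ is a solution, and it is the only one by (i). For the cube, where $r=1$, this and Proposition \ref{prop:sparse} prove (ii).

Otherwise $T_S(z)$ is generated by the vectors $d=z^{\omega'}-z^\omega$, where $\omega'\in\Omega$ differs from $\omega$ on exactly one class. Such a vector has between $2r$ and $4r$ nonzero entries, all equal to $\pm1$. This gives $4r$-sparsity. By \eqref{l1sharp} it also gives $\ip{F(z)}{d}\ge\frac14\beta\sqrt r\,\|d\|$, and the triangle inequality extends this to the whole cone.

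(iii) Let $\delta=\frac12e^{-2/\varepsilon}$ and take a prime $q\ge M/\delta^4$. Call a point $x$ \emph{$k$-blind} if $\|x\|>e^{2/\varepsilon}$, or if $|x_{i,\omega_i}|<\delta$ for all $i\ge k$. In a neighborhood of a $k$-blind point, $\Phi=\Phi_k$. The point $z^\omega$ is not $k$-blind for any $k\le M$.

Fix the random choices of the method, and assume that it makes exactly $N=M/2$ calls. Consider the modified run in which the $k$-th call is answered with $\Phi_k$. On histories that come from no problem, define the method arbitrarily. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output of this run. Then $x_k$ is a function of $\omega_1,\dots,\omega_{k-1}$.

If $\|x_k\|\le e^{2/\varepsilon}=1/(2\delta)$, then at most $1/(4\delta^4)$ entries of $x_k$ have modulus at least $\delta$. By \eqref{unif}, $x_k$ fails to be $k$-blind with probability at most $1/(4\delta^4q)$. Since $N+1\le M$, with probability at least $3/4$ every $x_k$ is $k$-blind. On this event the modified run coincides with the true run, by induction on $k$, and the output is not $z^\omega$.
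\end{proof}

The second example is not monotone.

\begin{example}\label{ex:aug}
Let $S=[-1,1]^M$, $x^0=0$ and $z\in\{-1,1\}^M$. For $x\in S$ put $a_i=1-z_ix_i=|x_i-z_i|$, $h_0=0$, and
\[
h_i=\min\{1,\max(a_1,\dots,a_i)\},\qquad
F_i(x)=-z_i\Big(h_i-h_{i-1}+\frac{1-h_M}{\sqrt M}\Big).
\]
The map $a\mapsto(h_i-h_{i-1})_i$ is continuous and piecewise affine. On each piece its nonzero components are differences of successive record values of $\min\{1,a_i\}$. So its Jacobian has at most two entries $\pm1$ in each row and column, and has norm at most $2$. Since $h_M$ is $1$-Lipschitz, $F$ is $3$-Lipschitz.

If $h_i>h_{i-1}$, then $a_i\ge h_i$. Hence
\begin{equation}\label{augex}
\ip{F(x)}{x-z}\ge\frac{h_M^2}2+\frac{1-h_M}{\sqrt M}\|a\|_1\ge\frac{\|x-z\|}{16\sqrt M}.
\end{equation}
In the last step we used the first term and $\|a\|\le2\sqrt M$ when $h_M\ge1/2$, and the second term otherwise.

Now let $z$ be uniformly random. If $j$ is the first index with $z_jx_j\le0$, then $h_j=1$, and $F(x)$ is determined by $x$ and $z_1,\dots,z_j$. To answer a query, reveal the signs in order until such an index is known or all signs are revealed. Each newly revealed sign ends this process with probability at least $1/2$. So a query reveals at most two new signs in expectation. Treat the output as one more query. If it equals $z$, all $M$ signs are revealed. By Markov's inequality, a method with $N$ calls outputs $z$ with probability at most $2(N+1)/M$.
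\end{example}

\section{The complexity of finite termination}

Let $\kappa\ge1$ and $b\ge1$. Let $\mathcal E(\kappa,b)$ be the class of problems $EP(\phi,S)$, in all dimensions, such that
\begin{itemize}
\item $F$ is monotone and $L$-Lipschitz on $S$;
\item $\bar S$ is weakly sharp with modulus $\alpha$, and $S$ is $b$-sparse at $\bar S$;
\item $\operatorname{dist}(x^0,\bar S)\le D$ and $LD/\alpha\le\kappa$.
\end{itemize}
Let $\mathcal M(\kappa,b)$ be the subclass of convex programs $(MP)$.

\begin{theorem}\label{thm:main}
Put
\[
N_{\mathcal E}=\min\{\kappa,(b\kappa^2)^{1/3}\},\qquad N_{\mathcal M}=\min\{\kappa^{1/2},(b\kappa^2)^{1/5}\}.
\]
There are absolute constants $C$ and $\kappa_0$ such that the following hold.

(i) There are deterministic methods that solve every problem in $\mathcal E(\kappa,b)$ with at most $CN_{\mathcal E}$ calls, and every problem in $\mathcal M(\kappa,b)$ with at most $CN_{\mathcal M}$ calls. The bounds $C\kappa$ and $C\kappa^{1/2}$ do not require sparsity.

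(ii) Let $\kappa\ge\kappa_0$. A randomized method that solves every problem in $\mathcal E(\kappa,b)$ with probability at least $1/2$ needs more than $N_{\mathcal E}/2000$ calls. For $\mathcal M(\kappa,b)$ it needs more than $N_{\mathcal M}/2000$ calls. This remains true when the classes are restricted to $C^\infty$ saddle point problems and $C^\infty$ convex programs, respectively, over polytopes and with a unique, strongly non-degenerate solution.
\end{theorem}

\begin{proof}
(i) Decreasing $\alpha$ if necessary, we may assume that $LD/\alpha=\kappa$. Let $(\theta_1,\theta_2)=(\frac12,1)$ for $\mathcal E(\kappa,b)$, and $(\theta_1,\theta_2)=(\frac13,\frac12)$ for $\mathcal M(\kappa,b)$. We first establish two procedures.
\begin{itemize}
\item[(A)] Given $p\in\{1,2\}$ and $c\in S$ with $\rho_p(c)\le R$, one can find $y\in S$ with $\rho_p(y)\le R/2$ using $O(1+(LR/\alpha_p)^{\theta_p})$ calls.
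\item[(B)] Given $R>0$, one can find $y\in S$ with $\rho_1(y)\le R$ using $O(1+(LD^2/(\alpha_1R))^{\theta_2})$ calls.
\end{itemize}

In $(MP)$, convexity and \eqref{eb} give $f(y)-f^*\ge\alpha_p\rho_p(y)$. Then (A) is Proposition \ref{prop:mp} on $B_p(c,R)$ with $\varepsilon=\alpha_pR/2$. Likewise (B) is Proposition \ref{prop:mp} on $B_2(x^0,D)$ with $\varepsilon=\alpha_1R$.

In the monotone case, for (A) apply Proposition \ref{prop:vi} to $X=S\cap B_p(c,2R)$ with $\varepsilon=\alpha_pR/7$. Let $y$ be the output, and put $\rho=\rho_p(y)$, $z_0=Pc$ and $t=R/(\rho+3R)$. Since $\|Py-z_0\|_p\le\rho+3R$, the point $z_t$ of Lemma \ref{lem:eb} lies in $X$. By \eqref{eb2},
\[
\frac{\alpha_p\rho R}{\rho+3R}\le\ip{F(z_t)}{y-z_t}\le\frac{\alpha_pR}7,
\]
so $\rho\le R/2$. For (B), apply Proposition \ref{prop:vi} to $X=S\cap B_2(x^0,2D)$ with $\varepsilon=\alpha_1R/2$. With $z_0=Px^0$ we have $\|Py-z_0\|\le\|y-x^0\|\le2D$, so $z_{1/2}\in X$. Now \eqref{eb2} with $p=1$ gives $\rho_1(y)\le R$.

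We combine the procedures in two ways. In the first, start from $x^0$ and apply (A) with $p=2$ and $R=D,D/2,\dots$, as long as $R\ge\alpha/(6L)$. Then apply Lemma \ref{lem:last}. Every radius used satisfies $LR/\alpha\ge1/6$, so the costs are bounded by a geometric series. The total is $O(\kappa^{\theta_2})$, and sparsity has not been used.

In the second, put
\[
\Lambda=LD/\alpha_1=\sqrt b\,\kappa,\qquad a=\frac{\theta_2-\theta_1}{\theta_2+\theta_1},\qquad R_0=D\Lambda^a .
\]
Apply (B) with $R=R_0$. Then apply (A) with $p=1$ and $R=R_0,R_0/2,\dots$, as long as $R\ge\alpha/(6L)$. Since $\rho_2\le\rho_1$, Lemma \ref{lem:last} again yields a solution. The total cost is
\[
O\big(\Lambda^{(1-a)\theta_2}+\Lambda^{(1+a)\theta_1}\big)=O\big(\Lambda^{2\theta_1\theta_2/(\theta_1+\theta_2)}\big).
\]
The exponent is $2/3$ for $\mathcal E(\kappa,b)$ and $2/5$ for $\mathcal M(\kappa,b)$. Choosing the cheaper of the two methods proves (i).

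(ii) For $\mathcal E(\kappa,b)$ use the $(SPP)$ version of Example \ref{ex:hard} and put $\sigma=3$. For $\mathcal M(\kappa,b)$ use the $(MP)$ version and put $\sigma=5$. By Proposition \ref{prop:hard}, the example has parameters $L=9$, $D=\sqrt M$ and $\alpha=\beta\sqrt r/4$. Hence
\[
(LD/\alpha)^2\le144^2M^\sigma/r .
\]
Let
\[
s=\frac1{500}\min\{\kappa^{2/(\sigma-1)},(b\kappa^2)^{1/\sigma}\},
\]
which is $N_{\mathcal E}/500$ or $N_{\mathcal M}/500$. Since $s\ge\kappa^{2/5}/500$, we can fix $\kappa_0$ so that $s\ge4$. Choose
\[
r=\max\{1,\lfloor\min(b,s)/4\rfloor\},\qquad m=2\lfloor s/(4r)\rfloor .
\]
Then $4r\le s$, $r\ge\min(b,s)/8$ and $s/2\le M\le s$. Therefore
\[
(LD/\alpha)^2\le8\cdot144^2\max\{s^\sigma/b,\ s^{\sigma-1}\}\le\frac{8\cdot144^2}{500^2}\,\kappa^2\le\kappa^2 .
\]
If $r>1$, then $4r\le b$. If $r=1$, we may use the cube, which is $1$-sparse. In both cases all the problems of the example belong to the class. By Proposition \ref{prop:hard}(iii), the method needs more than $M/2\ge s/4$ calls.
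\end{proof}

We apply the theorem to the special cases.

\begin{corollary}
Consider problems with a monotone Lipschitz mapping, a weakly sharp solution set and $LD/\alpha\le\kappa$, where $\kappa\ge\kappa_0$. For deterministic and randomized methods alike, the number of calls needed for an exact solution is as follows.

(1) Over boxes, and over products of simplices, it is $\Theta(\kappa^{2/3})$ for each of $(VIP)$, $(SPP)$ and $(NEP)$. It is $\Theta(\kappa^{2/5})$ for $(MP)$.

(2) Over arbitrary closed convex sets, it is $\Theta(\kappa)$ for each of $(VIP)$, $(SPP)$ and $(NEP)$. It is $\Theta(\kappa^{1/2})$ for $(MP)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:sparse} and Theorem \ref{thm:main}(i). For the lower bounds in (1), take $b=4$ in the proof of Theorem \ref{thm:main}(ii). Then $r=1$, so $S$ may be either the cube or a product of simplices. For (2), take $b=\kappa$. The saddle point example is also a variational inequality. It is a Nash problem in which each factor of $S$ belongs to a player with cost $\Phi$ (odd rows) or $-\Phi$ (even rows).
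\end{proof}

For strongly non-degenerate solutions there is also an upper bound that does not refer to coordinates.

\begin{corollary}
Let $S$ be a polytope whose edges have $\nu\ge1$ different directions. Suppose that $\bar S=\{z\}$ is weakly sharp and that $\kappa=LD/\alpha\ge1$. Then $z$ can be found with $O((\kappa^2\log2\nu)^{1/3})$ calls, and with $O((\kappa^2\log2\nu)^{1/5})$ calls in $(MP)$.
\end{corollary}

\begin{proof}
Passing to the affine hull of $S$, we may assume that the unit edge directions $\pm d_1,\dots,\pm d_\nu$ span $\R^n$. Put $b=2\log2\nu\ge1$. Let $\|\cdot\|_*$ be the norm with unit ball $b^{-1/2}\operatorname{conv}\{\pm d_i\}$. Then $\|\cdot\|_*\ge\|\cdot\|$, and $C(z)$ is generated by vectors with $\|d\|_*\le\sqrt b\,\|d\|$. The proof of Theorem \ref{thm:main}(i) uses only these two properties of the $\ell_1$-norm, together with Lemma \ref{lem:cut}. So it suffices to prove the case $p=1$ of that lemma for $K=\{x\mid\|x\|_*\le R\}$.

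Let $g$ be a standard Gaussian vector. Then $\mathbb E\max_{v\in K}\ip gv\le R$. Vitale's inequality \cite{Vi} states that $\mathbb E\exp\sup_v(X_v-\frac12\mathbb EX_v^2)\le\exp\mathbb E\sup_vX_v$ for every bounded centered Gaussian process. Hence, with $s=\gamma/4$, the log-concave function $(2\pi s^2)^{-n/2}\exp(-\operatorname{dist}(x,K)^2/(2s^2))$ has integral
\[
\mathbb E\exp\max_{v\in K}\Big(\frac{\ip gv}s-\frac{\|v\|^2}{2s^2}\Big)\le e^{R/s}.
\]
Let $\mu$ be its normalization. For $v\in K$ we get $\mu(v+Q)\ge e^{-R/s}\mathbb P(sg\in Q)\ge e^{-R/s-N/4}$ by \eqref{sidak}. This replaces \eqref{shift} and the estimate following it. The rest of the proof is unchanged.
\end{proof}

Finally, we drop monotonicity and turn to augmented weak sharpness. Let $F$ be continuous and $\bar S=\{z\}$. Consider a sequence $\{x^k\}\subset S\setminus\{z\}$, and put $g_k=(x^k-z)/\|x^k-z\|$. For such a sequence, \cite[Definition 3.4]{WZSH} asks for a set $H$ and a number $\alpha'>0$ such that
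\[
\alpha'B\subset H+N_S(z),\qquad\limsup_{k\to\infty}\ip{F(x^k)-v^k}{g_k}\ge0\quad\text{for all choices }v^k\in H .
\]
This holds for every such sequence if and only if, for some $\alpha>0$,
\begin{equation}\label{aug}
\ip{F(x)}{x-z}\ge\alpha\|x-z\|,\qquad\forall x\in S.
\end{equation}
Indeed, if \eqref{aug} holds, take $H=\alpha B$. If it fails for every $\alpha$, there is a sequence with $\ip{F(x^k)}{g_k}\le1/k$. The inclusion provides $v^k\in H$ with $\ip{v^k}{g_k}\ge\alpha'$, and so the upper limit is negative. Note also that \eqref{aug} and continuity by themselves imply $\bar S=\{z\}$.

\begin{theorem}\label{thm:aug}
Consider problems in which $F$ is $L$-Lipschitz, \eqref{aug} holds for some $z\in S$ with $\|x^0-z\|\le D$, and $LD/\alpha\le\kappa$. For large $\kappa$, the deterministic and randomized complexity of finding $z$ is $\Theta(\kappa)$. The lower bound holds already on cubes.
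\end{theorem}

\begin{proof}
Example \ref{ex:aug} has $L=3$, $D=\sqrt M$ and, by \eqref{augex}, $\alpha=1/(16\sqrt M)$. Take $M=\lfloor\kappa/48\rfloor$. Success with probability $1/2$ then requires $N\ge M/4-1$ calls.

For the upper bound, use the extragradient step $y=P_S(x-F(x)/(2L))$, $x^+=P_S(x-F(y)/(2L))$. The two projection inequalities and Lipschitz continuity give the usual estimate \cite{Ko}
\[
\|x^+-z\|^2\le\|x-z\|^2-\tfrac34\|x-y\|^2-\tfrac1L\ip{F(y)}{y-z}.
\]
By \eqref{aug}, the distance $d=\|x-z\|$ never increases. Either $\|x-y\|\ge d/2$ or $\|y-z\|\ge d/2$. So while $d\ge\alpha/(6L)$, each step decreases $d^2$ by at least $\alpha d/(32L)$, and hence decreases $d$ by at least $\alpha/(64L)$. After $\lceil64\kappa\rceil$ steps we have $d<\alpha/(6L)$. Now Lemma \ref{lem:last} applies, since its proof needs only \eqref{aug} in place of \eqref{eb}.
\end{proof}

\begin{remark}
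Weak sharpness with monotonicity and augmented weak sharpness lead to the same termination criterion \cite[Theorem 5.1]{WZSH}. On boxes they have different costs, $\kappa^{2/3}$ and $\kappa$. Monotonicity carries the $\ell_1$-sharpness at the solution to all of $S$, while \eqref{aug} controls only the Euclidean distance.
\end{remark}

\section{Conclusion}

We have determined, up to absolute constants, the number of evaluations needed to solve a monotone equilibrium problem with a weakly sharp solution set exactly. It depends on the condition number $\kappa$ and on the sparsity $b$ of the feasible directions at the solution set. Restarted classical methods are optimal over general convex sets. On the product sets that occur in Nash games, the optimal exponent drops from $1$ to $2/3$, and from $1/2$ to $2/5$ in convex programming.

The results have three limitations. They count oracle calls only, and we make no claim about the cost of computing the barycenters. The methods are given $L$, $D$, $\alpha$ and $b$. The problems of Example \ref{ex:hard} have very large dimension, so they settle the dimension-free complexity but not its exact dependence on $n$.

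\end{document}
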